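# Universal Compression of Markov Sources Beyond the Birthday Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long a string must be before a single code can compress every Markov source of order $k$ that is separated from the uniform source. The question is posed in the sample-complexity framework of Viaud and Kontoyiannis. For alphabet size $m$, separation $\delta$ in Rényi divergence rate of order $1/2$, and fixed error level, the answer is shown to be of order
$$(k+1/\delta)\,m^{(k+1)/2},$$
uniformly in $m$, $k$ and all $\delta$ below an absolute constant. The upper bound requires no mixing, reversibility, irreducibility or stationarity. Thus compression is possible when only a vanishing fraction of the contexts have been seen. The lower bound shows that the birthday bound is too small by a factor of $k$, even for stationary ergodic sources whose entropy rate is exponentially small in $k$. Consequently, as the blocklength increases by a constant factor, the optimal separation drops from almost $\log m$ to $O(1/k)$.

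## 1 Introduction

### 1.1 Universal compressors and sample complexity

Let $A$ be an alphabet of size $m\ge2$, let $U$ be the uniform distribution on $A$, and let $\boldsymbol U$ be the corresponding i.i.d. source. A *compressor* is an injective map $f_n:A^n\to\{0,1\}^*$. We write $\log$ for the binary logarithm and $\ln$ for the natural one.

Viaud and Kontoyiannis [13] define the *universal sample complexity* $n^*(\mathcal S,\epsilon)$ of a family $\mathcal S$ of sources as the least $n$ for which some compressor and some rate $R>0$ satisfy
$$\sup_{\boldsymbol X\in\mathcal S}\mathbb P\big(|f_n(X^n)|>nR\big)\le\epsilon,\qquad 2^{nR}/m^n\le\epsilon .$$
For fixed $\epsilon$ and small $\delta$, they show that the memoryless sources at Rényi divergence at least $\delta$ from $U$ have sample complexity of order $\sqrt m/\delta$. They also treat a single, known Markov source. There the relevant quantity is the Rényi divergence rate
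$$D_{1/2}(\boldsymbol X\|\boldsymbol U)=\lim_{n\to\infty}-\frac2n\log\sum_{x^n}\sqrt{P_n(x^n)\,m^{-n}}=\log m-H_{1/2}(\boldsymbol X),$$
where $P_n$ is the law of $X^n$ and $H_{1/2}(\boldsymbol X)$ is the Rényi entropy rate.

### 1.2 The cost of unknown memory

We ask how the sample complexity grows with the memory of an unknown source. For $k\ge1$ and $0<\delta\le\log m$, let
$$\mathcal M_{k,\delta}=\big\{\boldsymbol X:\ \boldsymbol X\text{ is Markov of order }k,\ D_{1/2}(\boldsymbol X\|\boldsymbol U)\ge\delta\big\}.$$
Transition probabilities are time-homogeneous, and the initial distribution is arbitrary.

Two guesses suggest themselves. The classical redundancy $\frac12(m-1)m^k\log n$ [12] points to a blocklength of at least $m^{k+1}/\delta$. Treating the windows of length $k+1$ as independent samples gives instead the *birthday bound* $m^{(k+1)/2}/\delta$. Neither guess is correct in general.

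### 1.3 Outline of main results

Section 2 fixes notation and collects the known facts that we use.

In Section 3 we prove that, for $\epsilon\le1/10$,
$$n^*(\mathcal M_{k,\delta},\epsilon)\le C\,(k+1/\delta)\,m^{(k+1)/2}\log(1/\epsilon).$$
The code counts the words common to two halves of a string. In place of a mixing assumption, the analysis applies one martingale inequality in both directions of time. The two resulting bounds are joined by a potential function derived from the Rényi divergence rate.

In Section 4 we prove two lower bounds. The main one constructs a random Markov source, of entropy rate at most $m^{-k/4}$, whose first $ck\,m^{(k+1)/2}$ symbols are close to uniform. Its output contains on the order of $k^2m$ repeated contexts, and yet its low entropy cannot be detected.

In Section 5 these results are combined to give, for fixed $\epsilon$,
$$n^*(\mathcal M_{k,\delta},\epsilon)\asymp(k+1/\delta)\,m^{(k+1)/2}.$$

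### 1.4 History and general remarks

As in [13], the problem is essentially that of testing $\boldsymbol U$ against $\mathcal M_{k,\delta}$ from one string. Classical tests against alternatives with memory include Good's serial test [8] and Maurer's universal test [9]. Our main statistic is a two-sample relative of Good's.

The closest earlier lower bound is due to Gagie [7]. He shows that $\Omega(m^{k/2})$ symbols are needed to distinguish $\boldsymbol U$ from a deterministic source of order $k$. His argument stops at the first repeated context, whereas ours has to reproduce the statistics of many repetitions.

Testing Markov chains under a separation equivalent to ours was introduced by Daskalakis, Dikkala and Gravin [4], and continued in [3, 6]. These papers concern symmetric or reversible chains. Wolfer and Kontorovich [14] treat a general ergodic reference chain under a different distance. All of these upper bounds are at least linear in the number of states, which here is $m^k$. We know of no earlier bound for $\mathcal M_{k,\delta}$ that is sublinear in $m^k$.

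Section 4.2 adapts the perturbations of Paninski [10], which were used for first-order chains in [4]. The description of the long repeats in a random string by a Poisson process, which guides Section 4.1, is due to Arratia, Martin, Reinert and Waterman [2].

## 2 Preliminaries

The letters $c,C$ denote positive absolute constants that may change from line to line.

Put $S=m^k$. Elements $s\in A^k$ are *contexts*, and elements $e\in A^{k+1}$ are *edges*. An edge leads from its prefix $e^-\in A^k$ to its suffix $e^+\in A^k$, so a string of length $n+k$ is a walk with $n$ edges. A *kernel* is a function $p\ge0$ on edges with $\sum_{e^-=s}p(e)=1$ for every $s$.

For a function $f$ on edges, $\langle f\rangle_s$ and $\operatorname{Var}_sf$ denote its mean and variance under the *uniform* law on the $m$ edges leaving $s$. For a function $v$ on contexts, put $v^+(e)=v(e^+)$. Given a kernel $p$, define
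$$d=\sqrt{mp}-1,\qquad h(s)=\langle d^2\rangle_s=-2\langle d\rangle_s,\qquad (Mv)(s)=\langle(1+d)v^+\rangle_s .$$
The matrix $M$ is nonnegative, with row sums in $[m^{-1/2},1]$.

We take $p$ to be deterministic at contexts that the source can never reach. Then, with $\rho$ denoting spectral radius,
$$D_{1/2}(\boldsymbol X\|\boldsymbol U)=-2\log\rho(M);\tag{1}$$
compare [11]. Indeed, if $\mu$ is the initial law, the sum defining $D_{1/2}$ equals $\sum_s\sqrt{\mu(s)/S}\,(M^{n-k}\mathbf 1)(s)$. Its $n$th root tends to the spectral radius of the reachable block of $M$. The remaining rows have the smallest possible sum $m^{-1/2}$, so they do not affect $\rho(M)$.

Let $n^{\sf fl}(\mathcal S,\epsilon)$ be the least $n$ for which some codebook $\mathcal C\subset A^n$ has $U^n(\mathcal C)\le\epsilon$ and $P_n(\mathcal C^c)\le\epsilon$ for all sources in $\mathcal S$.

**Proposition 2.1 (Reduction to codebooks [13, Theorem 6.1]).** *For every family $\mathcal S$,*
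$$n^{\sf fl}(\mathcal S,2\epsilon)\le n^*(\mathcal S,\epsilon)\le n^{\sf fl}(\mathcal S,\epsilon).$$

Suppose that the first $n$ symbols of some mixture of sources in $\mathcal S$ are within total variation distance $1/2$ of $U^n$. Then, at every blocklength up to $n$, every codebook has an error of at least $1/4$. Hence $n^*(\mathcal S,\epsilon)>n$ for $\epsilon\le1/10$. Both of our lower bounds use this observation.

**Proposition 2.2 (Lower tails; cf. [5]).** *Let $\xi_1,\dots,\xi_n\in[0,1/\lambda]$ be adapted to a filtration $(\mathcal F_i)$. With probability at least $1-\exp(-t)$,*
$$\sum_i\xi_i\ge\sum_i\big[\mathbb E(\xi_i|\mathcal F_{i-1})-\lambda\operatorname{Var}(\xi_i|\mathcal F_{i-1})\big]-t/\lambda .$$

This follows from $\exp(u)\le1+u+u^2$ for $|u|\le1$, together with Markov's inequality.

**Proposition 2.3 (Poisson approximation [1, Theorem 2]).** *Let $(I_\alpha)$ be finitely many indicators, each independent of the collection of those outside a neighborhood $\mathcal N_\alpha\ni\alpha$. The total variation distance between their joint law and that of independent Poisson variables with the same means is at most*
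$$4\sum_\alpha\Big[\sum_{\beta\in\mathcal N_\alpha}\mathbb EI_\alpha\,\mathbb EI_\beta+\sum_{\beta\in\mathcal N_\alpha\setminus\{\alpha\}}\mathbb E(I_\alpha I_\beta)\Big].$$

**Proposition 2.4 (Equal windows).** *Two windows of length $l$ at different places agree with probability $m^{-l}$ in each of the following cases.*

*(i) The symbols of one window are independent and uniform, and are independent of the symbols of the other window that lie outside it. The windows may overlap.*

*(ii) The windows meet separate copies of one uniform word, at different alignments, and all their other symbols are distinct independent uniform variables.*

PROOF. For (i), reveal the random window one symbol at a time, moving away from the other window. Each symbol is compared with one already known. For (ii), regard the $l$ equalities as edges between independent uniform variables. A cycle could involve only the shared word, where each equality shifts the position by the same nonzero amount. So the edges form a forest. ∎

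## 3 Achievability

**Theorem 3.1 (Universal compression without mixing).** *For all $m\ge2$, $k\ge1$, $0<\delta\le\log m$ and $0<\epsilon\le1/10$,*
$$n^*(\mathcal M_{k,\delta},\epsilon)\le C\,(k+1/\delta)\,m^{(k+1)/2}\log(1/\epsilon).$$

The proof occupies this section.

### 3.1 A potential function

The function $h$ measures the non-uniformity of the kernel at a single context, and it may vanish at most contexts. We first show that it becomes positive everywhere after correction by a bounded potential.

**Proposition 3.2 (Potential function).** *Suppose $\rho(M)\le2^{-\delta/2}$, and let $\gamma=1/[192(k+1/\delta)]$. There is a function $\psi:A^k\to[0,1]$ such that, for every $s$,*
$$3h(s)+\psi(s)-\langle\psi^+\rangle_s\ge\frac\gamma2+\frac18\operatorname{Var}_s\psi^+ .$$

PROOF. Let $T=k+\lceil2/\delta\rceil$, so that $\rho(M^T)\le1/2$. Consider a uniformly random walk $e_1,\dots,e_T$, and put $F=\prod_i(1+d(e_i))$. Then $\mathbb EF^2=1$, and $\mathbb EF$ is the average of the entries of $M^T\mathbf 1$.

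Since $T\ge k$, the endpoints of the walk are independent and uniform. The conditional mean of $F$ given that they are $s,s'$ is $S\,M^T(s,s')$. The symmetric matrix $\min\{M^T(s,s'),M^T(s',s)\}$ is dominated by $M^T$. Its Rayleigh quotient at $\mathbf 1$ therefore gives
$$\frac12\ge\frac1S\sum_{s,s'}\min\{M^T(s,s'),M^T(s',s)\}\ge1-2\,\mathbb E|F-1|\ge1-2\sqrt{2(1-\mathbb EF)} .$$
Hence $\mathbb EF\le31/32$.

A uniform walk from any fixed context reaches a uniform context after $k$ steps. Since $0\le M^T\mathbf 1\le1$, the Cauchy–Schwarz inequality yields
$$M^{k+T}\mathbf 1\le\sqrt{31/32}\le63/64$$
at every context. As $k+T\le3(k+1/\delta)$, the function $v=(k+T)^{-1}\sum_{t=0}^{k+T-1}M^t\mathbf 1$ satisfies $0\le v\le1$ and $Mv\le v-\gamma$.

Fix $s$, and write $\Delta=v^+-v(s)$, $\Gamma=\langle\Delta^2\rangle_s$ and $h=h(s)$. We have
$$(Mv)(s)=v(s)(1-h/2)+\langle\Delta\rangle_s+\langle d\Delta\rangle_s,$$
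so $\langle\Delta\rangle_s\le-\gamma+h/2+\sqrt{h\Gamma}$. With $\psi=v-v^2/4$, it follows that
$$\langle\psi^+\rangle_s-\psi(s)=\Big(1-\frac{v(s)}2\Big)\langle\Delta\rangle_s-\frac\Gamma4\le-\frac\gamma2+\frac h2+\sqrt{h\Gamma}-\frac\Gamma4\le-\frac\gamma2+3h-\frac\Gamma8 .$$
Finally, $\psi$ is a 1-Lipschitz function of $v$, so $\operatorname{Var}_s\psi^+\le\Gamma$. ∎

### 3.2 Regular strings

Fix $n$, and put $K=n/m^{(k+1)/2}$ and $\ell=2(n+k)$. Split a string of length $\ell$ into two halves, each a walk with $n$ edges. Let $a(e)$ and $b(e)$ count the occurrences of $e$ in the first and second half. Write $\bar a(s)=\langle a\rangle_s$, $\bar b(s)=\langle b\rangle_s$ and $\kappa=m\bar a\bar b$. Define
$$W=\sum_s\kappa(s),\qquad Z=\sum_ea(e)b(e)-W,\qquad V=\sum_sm\bar b(s)\operatorname{Var}_sa .$$
Call the string *regular* if
$$\begin{gathered}W\ge K^2/2,\qquad Z\le C_0K,\qquad V\le C_0K^2,\\ \max a\le C_0K,\qquad\max\bar a,\ \max\bar b\le C_0K/\ln S .\end{gathered}\tag{2}$$
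Let $\mathcal T$ be the set of regular strings whose mirror images are also regular.

**Proposition 3.3 (Uniform strings are regular).** *There is an absolute constant $C_0$ such that $U^\ell(\mathcal T)\ge9/10$ whenever $K\ge C_0k$.*

PROOF. Under $U^\ell$ the two halves are independent. It suffices to show that each condition in (2) fails with arbitrarily small probability when $C_0$ is large.

Let $\zeta=m\bar a-n/S$. Proposition 2.4 gives $\mathbb E\|\zeta\|_2^2\le n$. Given the first half, $mW-n^2/S$ is the sum of $\zeta$ over $n$ successive contexts of the second half. These terms have mean zero and variance $\|\zeta\|_2^2/S$, and they are independent at distance $k$ or more. Thus $\mathbb EW=K^2$ and $\operatorname{Var}W\le kK^2$, so $\mathbb P(W<K^2/2)\le4k/K^2$.

The vector $(a(e)-\bar a(e^-))_e$ is a sum of $n$ martingale differences of Euclidean norm at most one. Hence $\mathbb EV\le K^2$. Also, $Z=\sum_eb(e)(a(e)-\bar a(e^-))$ is a martingale sum along the second half, and $\mathbb EZ^2=\mathbb EV$. Next, $\mathbb E\sum_ea(e)(a(e)-1)\le K^2$. Markov's inequality now handles $V$, $Z$ and $\max a$.

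Finally, three windows of length $k$ agree with probability $S^{-2}$ if the first or last is disjoint from the other two. There are at most $k^2n$ remaining triples, and each agrees with probability at most $1/S$. Therefore
$$\mathbb E\sum_s\binom{m\bar a(s)}3\le\frac{n^3}{S^2}+\frac{k^2n}S\le\frac{2m^3K^3}{\sqrt S}.$$
So, with high probability, $\max\bar a\le2/m+CKS^{-1/6}$. This is at most $C_0K/\ln S$, because $\ln S\le km\le Km$. The same argument applies to $\bar b$. ∎

### 3.3 A weighted collision inequality

The next bound holds for every Markov source, whether or not it is separated from $\boldsymbol U$.

**Proposition 3.4 (Weighted collisions).** *Fix a kernel, an initial distribution, and a function $w:A^{k+1}\to[19/20,21/20]$. With probability at least $99/100$, either $X^\ell$ is not regular, or*
$$\sum_ew(e)a(e)b(e)\ge\sum_s\kappa(s)\Big[\langle w\rangle_s+\frac{h(s)}4-17\operatorname{Var}_sw\Big]-CK .$$

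PROOF. Write $r=mp=(1+d)^2$, $\hat r=\min\{r,3\}$ and $\bar w=\langle w\rangle_s$. Considering $r\le3$ and $r>3$ separately shows that
$$r-\hat r\le6d^2,\qquad r(\hat r-1)^2\le Cd^2,\qquad r\hat r\ge2r-1+d^2 .\tag{3}$$
Put
$$Y=\sum_sm\bar b(s)\langle\hat rwa\rangle_s,\qquad\Theta=\sum_s\kappa(s)\big[h(s)+\operatorname{Var}_sw\big].$$

*The second half.* Condition on a first half with $\max a\le C_0K$. When the $i$th edge of the second half is $e$, let $\xi_i=w(e)a(e)$ with probability $\hat r(e)/r(e)$, and let $\xi_i=0$ otherwise. At context $s$, the conditional mean of $\xi_i$ is $\langle\hat rwa\rangle_s$. By (3), its conditional variance is at most
$$\langle\hat r(wa-\bar w\bar a)^2\rangle_s+\langle r-\hat r\rangle_s\,\bar w^2\bar a^2\le C\big[\operatorname{Var}_sa+\bar a^2(h+\operatorname{Var}_sw)\big].$$
The walk leaves $s$ exactly $m\bar b(s)$ times. Apply Proposition 2.2 with $\lambda=c/K$ for a small $c$, and with $t=\ln200$. Except with probability $1/200$,
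$$\sum_ew(e)a(e)b(e)\ge Y-\Theta/8-CV/K-CK .\tag{4}$$

*The first half.* Fix a string $y$ of length $n+k$ whose counts satisfy $\max\bar b\le C_0K/\ln S$. Run the first half under its unconditional law. When its $i$th edge is $e$, let $\xi_i=\bar b(e^-)\hat r(e)w(e)$, so that $\sum_i\xi_i=Y$. At context $s$, the conditional mean is $\bar b(s)\langle r\hat rw\rangle_s$. By (3) and $r\le2+2d^2$, the conditional variance is at most
$$\bar b^2\langle r(\hat rw-\bar w)^2\rangle_s\le C\bar b^2(h+\operatorname{Var}_sw).$$
Apply Proposition 2.2 with $\lambda=c(\ln S)/K$ and $t=\ln(200S)$. Except on a set $\mathcal B_y$ of first halves, of probability at most $1/(200S)$,
$$Y\ge\sum_s\kappa(s)\langle r\hat rw\rangle_s-\Theta/8-CK .\tag{5}$$

The actual second half depends on the first only through the last context of the first. So their joint law satisfies $P(x,y)\le P(x)\sum_sP(y|s)$. Summing over $y$ and $x\in\mathcal B_y$ shows that the string is regular and violates (5) with probability at most $1/200$.

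*Conclusion.* Use (3), together with $\langle r-1\rangle_s=0$, $r-1=2d+d^2$ and $|w-\bar w|\le1/10$, to get
$$\begin{aligned}\langle r\hat rw\rangle_s&\ge\bar w+2\langle(r-1)(w-\bar w)\rangle_s+\langle d^2w\rangle_s\\&\ge\bar w+\tfrac34h-4\sqrt{h\operatorname{Var}_sw}\\&\ge\bar w+\tfrac12h-16\operatorname{Var}_sw .\end{aligned}$$
Combining this with (4), (5) and $V\le C_0K^2$ proves the claim. ∎

### 3.4 Proof of Theorem 3.1

Choose the least $n$ with $K\ge C_1(k+1/\delta)$, where $C_1\ge C_0$ is a large absolute constant. By (1), it suffices to consider a kernel with $\rho(M)\le2^{-\delta/2}$ and an arbitrary initial law.

Let $\tau$ be uniform on $\{0,\dots,\ell-1\}$, independently of the source, and let $X'=(X_{\tau+1},\dots,X_{\tau+\ell})$. We claim that
$$\mathbb P(X'\in\mathcal T)\le1/10.\tag{6}$$

*Time reversal.* Let $\mu_t$ be the law of $(X_{t+1},\dots,X_{t+k})$. Put $\sigma=1-1/\ell$ and $\omega=\ell^{-1}\sum_{t\ge0}\sigma^t\mu_t$, which is a probability distribution. Since $\sigma^{\ell-1}\ge1/3$, the initial law of $X'$ is at most $3\omega$. Also,
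$$\sigma\sum_{e^+=s}\omega(e^-)p(e)\le\omega(s).$$
So there is $p^*\ge0$ with $\sum_{e^+=s}p^*(e)=1$ and $\sigma\omega(e^-)p(e)\le\omega(e^+)p^*(e)$. The probability that $X'$ is the walk $e_1,\dots,e_{\ell-k}$ is then at most
$$9\,\omega(e^+_{\ell-k})\prod_ip^*(e_i).$$
Thus the law of the mirror image of $X'$ is at most nine times the law of a Markov source of order $k$.

*Two collision inequalities.* Take $\psi$ from Proposition 3.2, and let $\eta=1/136$. Apply Proposition 3.4 to $X'$ with $w=1-\eta\psi^+$. Apply it also to the mirror image, giving the reversal of the edge $e$ the weight $1+\eta\psi(e^+)$. This weight depends only on the initial context of the reversed edge, so its variance term vanishes. Outside an event of probability $1/100+9/100$, if $X'\in\mathcal T$ then
$$\begin{aligned}\sum_e(1-\eta\psi^+)ab&\ge\sum_s\kappa(s)\big[1-\eta\langle\psi^+\rangle_s+h(s)/4-17\eta^2\operatorname{Var}_s\psi^+\big]-CK,\\ \sum_e(1+\eta\psi^+)ab&\ge\sum_s\kappa^*(s)\big[1+\eta\psi(s)\big]-CK .\end{aligned}$$
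Here $\kappa^*$ is defined like $\kappa$, using the edges that enter $s$. The vectors counting entrances and exits of a walk differ by at most two in $L_1$ norm. So (2) gives $\|\kappa-\kappa^*\|_1\le CK$.

Adding the two inequalities and using Proposition 3.2, we obtain
$$2Z\ge\eta\gamma W/2-CK .$$
Since $Z\le C_0K$ and $W\ge K^2/2$, this forces $K\le C/\gamma$. That is impossible when $C_1$ is large, and (6) follows.

*The codebook.* Select a string of length $2\ell$ if, for more than half of the $\ell$ values of $\tau$, the corresponding window lies outside $\mathcal T$. By Proposition 3.3 and Markov's inequality, a uniform string is selected with probability at most $1/5$. By (6), a source string is selected with probability at least $4/5$.

The latter bound holds for every initial law, so it also holds conditionally on any earlier output. Take $C\log(1/\epsilon)$ consecutive strings of length $2\ell$, and put their concatenation in the codebook if a majority are selected. By comparison with the binomial distribution, both error probabilities are at most $\epsilon$. Proposition 2.1 completes the proof. ∎

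## 4 Converse bounds

### 4.1 Nearly deterministic sources

In this subsection and in the Appendix, $o(1)$ denotes a quantity that tends to zero as $k\to\infty$, uniformly in $m$ and $n$. We write $\approx$ between random objects whose laws are at total variation distance $o(1)$.

**Theorem 4.1 (Indistinguishability beyond the birthday bound).** *There is an absolute constant $k_0$ with the following property. For all $k\ge k_0$ and $m\ge2$, there is a mixture $\bar P$ of stationary ergodic Markov sources of order $k$, each with $H_{1/2}(\boldsymbol X)\le m^{-k/4}$, such that*
$$\|\bar P_n-U^n\|_{\rm TV}\le\frac{200\,n}{k\,m^{(k+1)/2}}+o(1).$$
*In particular, $n^*(\mathcal M_{k,\delta},\epsilon)\ge ck\,m^{(k+1)/2}$ whenever $\delta\le\log m-m^{-k/4}$ and $\epsilon\le1/10$.*

We first explain where the factor $k$ comes from. The source recites long memorized blocks, separated by *markers* of length $j=k-q$, where $q$ is proportional to $k$. It chooses a new block after each marker.

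A recurring marker produces a repeated word, which extends by chance in both directions. A repeated word of length $l$ can hold the marker in $l-j+1$ positions. After calibration, such words therefore appear $(l-j+1)/(q+1)$ times as often as in a uniform string. The deficit at lengths $l<k$ can be supplied by the memorized blocks, since short repeats do not affect the Markov property. What remains is a relative excess of $(l-k)/(q+1)$ at lengths $l>k$. Detecting it takes about $q^2$ repeats.

We use the parameters
$$q=\lfloor k/200\rfloor,\quad j=k-q,\quad B=m^q,\quad G=B^8,\quad N=\lceil B^{17}m^{k/2}\rceil,\quad\theta=\sqrt{\frac{Gm^{-j}}{q+1}} .$$
We may assume $n\le km^{(k+1)/2}$. For large $k$ we have $k^2m\le B$, and hence
$$\begin{gathered}m^{-k/2}\le\theta\le B^5m^{-k/2},\qquad n\theta\le B^5,\\ N^2m^{-j}\le4B^{35},\qquad kB^{40}Nm^{-j}=o(1).\end{gathered}\tag{7}$$

A *repeat* $\alpha$ of length $l\in[j,2k]$ is an unordered pair of disjoint intervals of length $l+2$ in $[N]=\{1,\dots,N\}$, together with a word on each interval. The two words agree in their $l$ interior symbols and differ at both ends. The repeat *occurs* in a string that carries these words on these intervals. In a uniform string this has probability $\pi(\alpha)=m^{-2(l+2)}$. For fixed intervals, the sum of $\pi(\alpha)$ over the words is
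$$\pi_l=(1-1/m)^2m^{-l}.$$
Put $\varphi(\alpha)=\min\{1,(l-j+1)/(q+1)\}$.

Let $y$ be uniform on $A^N$. Select each repeat $\alpha$ occurring in $y$ independently with probability $\varphi(\alpha)$. Overwrite the intervals of the selected repeats with fresh uniform symbols, and call the result $z$.

Let $\Pi$ be an independent Poisson process of repeats with intensity $\varphi\pi$. Write $z\triangleleft\Pi$ for the result of pasting its words onto $z$, in some fixed order.

A *surgery* cuts a string in at most $B^{40}$ prescribed places, permutes the pieces in a prescribed way, and overwrites at most $B^{40}$ prescribed positions with fresh uniform symbols.

**Proposition 4.2 (Erasing and restoring repeats).**

*(i) With probability $1-o(1)$, no word of length $k$ appears twice in $z$.*

*(ii) $z\triangleleft\Pi\approx y$.*

*(iii) If $z'$ is obtained from $z$ by a surgery, then $z'\approx z$, uniformly over surgeries.*

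The proof is in the Appendix. By conditioning, (iii) also applies to random surgeries independent of $z$.

PROOF OF THEOREM 4.1.

*Step 1: The source.* Independently of $z$, draw independent uniform markers $u_1,\dots,u_G\in A^j$. Draw also independent geometric lengths $L_{gg'}\ge1$ of mean $1/\theta$, for $g,g'\in[G]$. By (7), the lengths sum to more than $N$ with probability at most $1/B$. Some length is below $m^{k/3}$ with probability at most $B^{21}m^{-k/6}=o(1)$. We exclude both events.

Cut consecutive segments of these lengths from $z$. Overwrite the first $j$ symbols of segment $(g,g')$ with $u_g$, and call the result the *block* $x_{gg'}$. The *extended block* is $\hat x_{gg'}=x_{gg'}u_{g'}$.

Given these objects, the source chooses a uniform position among all positions of all blocks, say in $x_{g_0g_1}$. It emits that block from the chosen position onward. It then emits $x_{g_1g_2},x_{g_2g_3},\dots$, where the labels $g_2,g_3,\dots$ are independent and uniform on $[G]$.

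The chain of positions is irreducible and doubly stochastic, so the source is stationary and ergodic. At most $NG^{1+t/m^{k/3}}$ strings of length $t$ have positive probability. Therefore, for large $k$,
$$H_{1/2}(\boldsymbol X)\le m^{-k/3}\log G\le m^{-k/4}.$$

*Step 2: The Markov property.* With probability $1-o(1)$, the extended blocks have the following properties.

(a) Each marker occurs only where it was placed. In particular, the markers are distinct.

(b) Any two equal windows of length $k$ at different places meet copies of the same marker, with the same alignment.

To see this, use Proposition 4.2(iii) to replace the first $2k$ and last $k$ symbols of every segment by fresh symbols. There are $O(kG^2N)$ pairs of windows, both of length $j$ or both of length $k$, in which at least one window meets a marker. Unless the windows are aligned on copies of the same marker, Proposition 2.4 shows that they agree with probability at most $m^{-j}$. The union bound is $o(1)$ by (7). Pairs of length-$k$ windows that avoid the markers are covered by Proposition 4.2(i).

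Assume (a) and (b), and first start the source at the beginning of a block. Consider a possible past of length at least $k$. Let $v$ be its suffix beginning with the last complete marker, say $u_g$. Given the past, the next label is uniform among those $g'$ for which $\hat x_{gg'}$ begins with $v$. So $v$ determines the law of the next symbol.

Let $s$ be the last $k$ symbols. If $s$ contains a complete marker, then $s$ determines $v$. Otherwise $s$ is a window of an extended block. A window of length $k>j$ that meets an initial marker cannot be aligned with one that meets a final marker. So (b) leaves three cases.

- The window $s$ occurs in only one place. Then it determines $v$.
- All its occurrences are aligned on initial copies of one marker. Then it again determines $v$.
- All its occurrences are aligned on final copies of one marker. Then the next symbol is the next symbol of that marker.

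In every case, the law of the next symbol depends only on $s$. This property is preserved by time shifts, averages and limits. Hence the stationary source is also Markov of order $k$.

Let $\bar P$ be the mixture over realizations for which the above construction succeeds. The conditioning changes total variation distances by $o(1)$, so we ignore it below.

*Step 3: The positions of the markers.* Given the lengths, each starting position has probability $1/\sum L_{gg'}$. Replacing this factor by $\theta/G^2$ changes the joint law of the lengths and the starting position by at most
$$\mathbb E\Big|1-\frac\theta{G^2}\sum L_{gg'}\Big|\le\frac1G.$$
Under the new law, $(g_0,g_1)$ is uniform. The remainder of the first block and the lengths of all other blocks are independent geometric variables. The starting position falls in a marker with probability at most $j\theta=o(1)$.

Until a block is reused, the process therefore agrees with the following model. Each of the positions $2,\dots,n$ independently starts a block with probability $\theta$, and the markers at these positions have independent uniform labels. In this model, by (7):

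- an ordered pair of consecutive labels recurs with probability $O(B^{10}/G^2)=o(1)$;
- some label appears three times with probability at most $(n\theta)^3/G^2\le1/B$;
- a block starts within $10k$ of another, or of an end, with probability $O(kB^5\theta)=o(1)$.

Condition on the lengths, the starting position and the labels, outside these events. Apart from the markers, $X^n$ consists of disjoint pieces of $z$, and there are at most $G^2$ of them. By Proposition 4.2(iii), their concatenation can be replaced by $z^n$, the first $n$ symbols of $z$. A marker used only once consists of fresh uniform symbols, so by the same result it can be omitted.

Let $\Xi$ be the set of pairs of positions that start blocks with the same label. We have shown that $X^n$ is within $o(1)$ of the following string: take $z^n$ and, for each pair in $\Xi$, paste one independent uniform word of length $j$ at both positions. Here $\Xi$ is independent of $z$.

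Each pair belongs to $\Xi$ with probability $\theta^2/G=m^{-j}/(q+1)$. Apply Proposition 2.3, with two pairs being neighbors if they share a position. It allows us to replace $\Xi$ by a Poisson process of this intensity, at a cost of $O((n\theta)^3/G^2)=o(1)$.

*Step 4: Extending the markers to repeats.* With probability $1-o(1)$ there are at most $B^3$ pairs. By Proposition 4.2(iii), we may refresh the $2k$ symbols on each side of every pasted word.

For each pair, reveal these symbols outward until the two copies disagree, both on the left and on the right. The agreement extends by $i$ and $i'$ symbols with probability $(1-1/m)^2m^{-i-i'}$. Given $i$ and $i'$, the words of the resulting repeat are uniformly distributed. The unrevealed symbols are still fresh, and can be omitted again by (iii).

A given repeat of length $l$ arises from $l-j+1$ choices of $(i,i')$. Lengths above $2k$ have total intensity $O(kn^2m^{-2k})=o(1)$. Intervals within $O(k)$ of each other or of an end have total intensity $O(knm^{-j})=o(1)$. By the marking and mapping properties of Poisson processes,
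$$X^n\approx z^n\triangleleft\Pi_1,\tag{8}$$
where $\Pi_1$ is an independent Poisson process of repeats inside $[n]$, with intensity $\frac{l-j+1}{q+1}\,\pi$.

*Step 5: Comparison with the uniform source.* By Proposition 4.2(ii), the first $n$ symbols of $z\triangleleft\Pi$ are within $o(1)$ of uniform. With probability $1-o(1)$, the process $\Pi$ has at most $B^{36}$ repeats, their intervals are disjoint, and none contains both $n$ and $n+1$.

A repeat with just one interval inside $[n]$ contributes a fresh uniform word there. These words can be omitted by Proposition 4.2(iii). Hence
$$y^n\approx z^n\triangleleft\Pi_0,\tag{9}$$
where $\Pi_0$ is the restriction of $\Pi$ to repeats inside $[n]$.

The intensities $\lambda_1,\lambda_0$ of $\Pi_1,\Pi_0$ agree for $l\le k$. For $l>k$, their ratio is $1+(l-k)/(q+1)$. The relative entropy of $\Pi_1$ with respect to $\Pi_0$, in nats, is therefore at most
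$$\sum_\alpha\frac{(\lambda_1-\lambda_0)^2}{\lambda_0}\le\frac{n^2}{2(q+1)^2}\sum_{i\ge1}i^2\pi_{k+i}\le\frac{3n^2}{2(q+1)^2m^{k+1}} .$$
Pinsker's inequality, (8), (9) and $q+1\ge k/200$ give the total variation bound. The bound on $n^*$ follows from the observation after Proposition 2.1. ∎

### 4.2 Nearly uniform sources

**Proposition 4.3 (Small separations).** *For $m\ge2$, $k\ge1$, $\delta\le1/(100k)$ and $\epsilon\le1/10$,*
$$n^*(\mathcal M_{k,\delta},\epsilon)\ge c\,m^{(k+1)/2}/\delta .$$
*The same bound holds for the stationary ergodic members of $\mathcal M_{k,\delta}$.*

PROOF. Let $\beta^2=6\delta$, and group the symbols into $\lfloor m/2\rfloor$ pairs. A *cell* consists of a context and one of these pairs. Give each cell an independent uniform sign $\sigma$, and give its two edges the probabilities $(1\pm\beta\sigma)/m$. An unpaired symbol keeps probability $1/m$. Every row sum of $M$ is at most $1-\beta^2/12$, so by (1) these sources belong to $\mathcal M_{k,\delta}$.

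First give all the sources the uniform initial law, and let $\bar P$ be their mixture. Consider the cell containing the $t$th edge, and let $J_t$ be the difference between the previous counts of its two edges. Put $J_t=0$ if the edge lies in no cell. The posterior mean of that cell's sign is $\tanh(J_t\operatorname{artanh}\beta)$, of magnitude at most $2\beta|J_t|$. By the chain rule, in nats,
$$D(U^n\|\bar P_n)\le4\beta^4\sum_t\mathbb E_UJ_t^2 .$$

Under $U^n$, the $t$th edge is independent of the first $t-k-1$ edges. The count differences of those edges are martingales, whose second moments sum over cells to at most $n$. Their contribution to $J_t$ thus has second moment at most $2n/m^{k+1}$. Each of the other $k$ earlier edges shares a cell with the $t$th edge with probability at most $2/m^{k+1}$, by Proposition 2.4. Hence
$$D(U^n\|\bar P_n)\le16\beta^4n(n+k^2)/m^{k+1}.$$
Since $\delta k^2\le m^{(k+1)/2}$, Pinsker's inequality gives $\|\bar P_n-U^n\|_{\rm TV}\le1/4$ for $n\le c\,m^{(k+1)/2}/\delta$.

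Finally, each conditional law is within $\beta^2$ nats of $U$ in relative entropy. The stationary law of a context is therefore within $k\beta^2\le0.06$ nats of $U^k$. Starting each source from its stationary law changes $\bar P_n$ by less than $1/4$ in total variation. The observation after Proposition 2.1 now applies. ∎

## 5 The sample complexity of Markov families

**Theorem 5.1 (Universal sample complexity of Markov sources).** *There are absolute constants $c,C,\delta_0>0$ and $k_0$ such that, for all $m\ge2$, $k\ge1$, $0<\delta\le\delta_0$ and $0<\epsilon\le1/10$,*
$$c\Big(k+\frac1\delta\Big)m^{(k+1)/2}\le n^*(\mathcal M_{k,\delta},\epsilon)\le C\Big(k+\frac1\delta\Big)m^{(k+1)/2}\log\frac1\epsilon .$$
*For $k\ge k_0$, these bounds hold throughout $0<\delta\le\log m-m^{-k/4}$. They remain valid if the family is restricted to stationary ergodic sources.*

**Remarks.**

1. *The birthday bound.* For fixed $\epsilon$, the guess $m^{(k+1)/2}/\delta$ has the right order precisely when $\delta=O(1/k)$. For binary sources with fixed $\delta\in(0,1)$, the sample complexity grows as $k2^{k/2}$.

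2. *Separation rates.* Fix $\epsilon$ and let $k$ be large. For $n\le ck\,m^{(k+1)/2}$, even the separation $\log m-m^{-k/4}$ is insufficient. For $n\ge C_\epsilon k\,m^{(k+1)/2}$, the optimal separation has order $m^{(k+1)/2}/n$, which is $O(1/k)$. All intermediate separations become achievable within a constant-factor range of blocklengths.

3. *Rényi versus Shannon entropy.* The square-root behavior fails if separation is measured by the Shannon entropy rate. Take a uniform kernel, except that one constant context is repeated with probability $1-\eta$. Its entropy rate tends to zero as $\eta\to0$. From a uniform initial context, however, its first $n$ symbols are within $n/m^k$ of uniform. The corresponding Shannon family therefore has sample complexity at least $m^k/2$. This supports the choice of Rényi divergence in [13].

PROOF. The upper bound is Theorem 3.1. Take $k_0$ from Theorem 4.1, and let $\delta_0=1/(100k_0)$. If $\delta\le1/(100k)$, the lower bound follows from Proposition 4.3. In all remaining cases, $k\ge k_0$ and $k+1/\delta\le101k$, so it follows from Theorem 4.1. ∎

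## 6 Conclusions and future directions

At a fixed error level, we have determined the universal sample complexity of Markov sources up to constants, jointly in the alphabet size, the order and the separation. It grows roughly as the square root of the number of parameters. The whole cost of the dependence between windows is to replace $1/\delta$ by $k+1/\delta$.

Two questions remain. First, our bounds do not determine the dependence on $\epsilon$ as $\epsilon\to0$, since the upper bound uses only repetition. Second, we have not optimized the constants, and $k_0$ in particular is large. It would be interesting to know whether $n^*(\mathcal M_{k,\delta},\epsilon)/(k\,m^{(k+1)/2})$ converges as $k\to\infty$, and whether the limit depends on $\delta$.

## Appendix: Proof of Proposition 4.2

Let $\mathcal D$ be the set of repeats occurring in $y$, and let $\mathcal A\subset\mathcal D$ be the selected ones. A *match* is a pair of equal windows of length $j$ at different places. A repeat *explains* a match if the two windows lie at the same relative position in the interiors of its two intervals. At most one occurring repeat explains a given match.

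We first show that the following events have probability $1-o(1)$.

- **(E1)** Every match of $y$ is explained by a repeat in $\mathcal D$.
- **(E2)** All intervals of the repeats in $\mathcal D$ and $\Pi$, counted with multiplicity, are more than $k$ apart.
- **(E3)** No match of $z$ meets an interval of $\mathcal A$. Every match of $z\triangleleft\Pi$ that meets an interval of $\mathcal A\cup\Pi$ is explained by a repeat in $\Pi$.

*Event (E1).* A match whose windows are within $10k$ of each other, or of an end, exists with probability $O(kNm^{-j})$. Two equal windows of length $2k$ exist with probability at most $N^2m^{-2k}$. Both are $o(1)$. Outside these events, extending any match maximally gives a repeat.

*Event (E2).* Exclude the events just described, and suppose that two repeats of $\mathcal D$ have intervals within distance $k$. Their leftmost matches give two systems of $j$ equations, of the forms $y_t=y_{t+D}$ and $y_t=y_{t+D'}$, with $D,D'\ge10k$. There are $O(kN^3)$ choices of such systems. The systems share no equation, because the repeats are distinct and maximal.

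View each system as a matching on the positions. A cycle in their union would alternate between the left and right windows of the first match, by steps $+D$ and $-D'$. This forces $D=D'$ and a shared equation. So the union is a forest, and the equations hold with probability $m^{-2j}$. The union bound is $O(kN^3m^{-2j})$, which is $o(1)$ by (7).

The same estimate holds by independence when one or both repeats belong to $\Pi$. Finally, some repeat of $\Pi$ has its own two intervals within distance $k$ with probability $O(kNm^{-j})$.

*Event (E3).* We treat $z\triangleleft\Pi$; the argument for $z$ omits $\Pi$. On (E2), each window of length $j$ meets at most one altered interval. Fix two windows. Fix also the intervals of the repeat met by the first window, and of the repeat met by the second, if there is one.

Condition on the presence of repeats at these disjoint intervals, without specifying their words. This involves only symbols of $y$ that are overwritten. Consider the windows with the new symbols on these intervals and the symbols of $y$ elsewhere.

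These symbols are independent and uniform, unless the windows meet the two intervals of one repeat of $\Pi$. In that case, if the alignments are equal, the windows can agree only when the repeat explains them. If the alignments differ, Proposition 2.4(ii) applies, up to a factor of four for the requirement that the end symbols differ. So an unexplained agreement always has conditional probability at most $4m^{-j}$.

The sum of $\pi$ over repeats meeting a fixed window is $O(kNm^{-j})=o(1)$. Summing over the repeats and the $N^2$ pairs of windows again gives $O(kN^3m^{-2j})=o(1)$.

*Proof of (i).* On these events, every match of $z$ is explained by a repeat in $\mathcal D\setminus\mathcal A$, and that repeat still occurs in $z$. Its length is below $k$, since $\varphi=1$ for $l\ge k$. Hence no word of length $k$ appears twice.

*Proof of (ii).* A *configuration* is a tuple $(y,\mathcal A,\Pi,f)$, where $f$ lists the fresh symbols on the intervals of $\mathcal A$. Put $\Lambda=\sum_\alpha\varphi(\alpha)\pi(\alpha)$. A configuration satisfying (E1)–(E3) has probability
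$$m^{-N}\exp(-\Lambda)\prod_{\alpha\in\mathcal D\setminus\mathcal A}(1-\varphi(\alpha))\prod_{\alpha\in\mathcal A}\varphi(\alpha)\pi(\alpha)\prod_{\alpha\in\Pi}\varphi(\alpha)\pi(\alpha).\tag{10}$$
The factors $\pi(\alpha)$ with $\alpha\in\mathcal A$ account for $f$.

On (E1)–(E3), the repeats occurring in $z\triangleleft\Pi$ are exactly those in $(\mathcal D\setminus\mathcal A)\cup\Pi$. Map the configuration to
$$(z\triangleleft\Pi,\ \Pi,\ \mathcal A,\ f'),$$
where $f'$ lists the symbols of $y$ on the intervals of $\Pi$. The image is a valid configuration, and by the symmetry of (10) it has the same probability. The map is injective, because applying it twice restores the original configuration. Therefore, for every $x\in A^N$,
$$\mathbb P\big(z\triangleleft\Pi=x\text{ and (E1)–(E3) hold}\big)\le m^{-N},$$
which proves (ii).

*Proof of (iii).* Apply the surgery to $y$, obtaining another uniform string $y'$. Some repeat of $y$ or $y'$ meets a cut or an overwritten position with probability $O(kB^{40}Nm^{-j})=o(1)$. Otherwise, the surgery induces a length-preserving bijection between the repeats of $y$ and those of $y'$.

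Use the same selections and the same fresh symbols for corresponding repeats. Erasing the selected repeats of $y'$ then gives exactly $z'$. Since $y'$ is uniform, this erased string has the law of $z$. ∎

## References

[1] R. Arratia, L. Goldstein and L. Gordon. Two moments suffice for Poisson approximations: The Chen–Stein method. *Ann. Probab.*, 17:9–25, 1989.

[2] R. Arratia, D. Martin, G. Reinert and M.S. Waterman. Poisson process approximation for sequence repeats, and sequencing by hybridization. *J. Comput. Biol.*, 3:425–463, 1996.

[3] Y. Cherapanamjeri and P.L. Bartlett. Testing symmetric Markov chains without hitting. *COLT*, 758–785, 2019.

[4] C. Daskalakis, N. Dikkala and N. Gravin. Testing symmetric Markov chains from a single trajectory. *COLT*, 385–409, 2018.

[5] D.A. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 3:100–118, 1975.

[6] S. Fried and G. Wolfer. Identity testing of reversible Markov chains. arXiv:2105.06347, 2021.

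[7] T. Gagie. Bounds from a card trick. arXiv:1011.4609, 2010.

[8] I.J. Good. The serial test for sampling numbers and other tests for randomness. *Proc. Cambridge Philos. Soc.*, 49:276–284, 1953.

[9] U.M. Maurer. A universal statistical test for random bit generators. *J. Cryptology*, 5:89–105, 1992.

[10] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory*, 54:4750–4755, 2008.

[11] Z. Rached, F. Alajaji and L.L. Campbell. Rényi's divergence and entropy rates for finite alphabet Markov sources. *IEEE Trans. Inform. Theory*, 47:1553–1561, 2001.

[12] J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Trans. Inform. Theory*, 30:629–636, 1984.

[13] T. Viaud and I. Kontoyiannis. The sample complexity of lossless data compression. arXiv:2601.06688, 2026.

[14] G. Wolfer and A. Kontorovich. Minimax testing of identity to a reference ergodic Markov chain. *AISTATS*, 191–201, 2020.
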